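# MINIMAX COMPUTE THRESHOLDS FOR LEARNING FROM VERIFIED TOOL-CALL REORDERINGS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Averaging policy gradients over equivalent tool-call orders removes noise, but each alternative must be certified, scored, and differentiated. Pairwise Workflow Policy Optimization (PWPO) averages over one adjacent swap, and saves computation only when that swap pays for all three operations. We show that two of the three costs can be amortized, and determine by how much. Let $\delta$ be the fraction of variance that PWPO removes, and let $\kappa_1,\kappa_2,\kappa_3$ be the three relative prices. An unbiased estimator on entire workflow classes saves computation once $\delta$ exceeds a constant multiple of $\kappa_1+(\chi+\gamma)\kappa_2+\gamma\kappa_3$. Here $\gamma\le1$ is the correlation between two swap corrections, and $\chi\le1$ measures likelihood imbalance. Up to absolute constants, no adaptive algorithm using these operations has a better worst-case threshold, even if it is biased. On workflows with $m$ commuting calls, the tolerable model cost can exceed that of PWPO by a factor of order $m^3$.

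## 1 INTRODUCTION

A language agent can often issue its tool calls in many orders with the same result. Its policy gradient still depends on which order was sampled. Replay can verify that other orders are equivalent, so this noise can be reduced without new rollouts. Whether that is worthwhile depends on the cost.

Anonymous (2026) answer this question for one estimator. Their method, PWPO, certifies a random adjacent swap and averages the two scores with probability weights. By their Theorem 1, if PWPO removes a fraction $\delta$ of the variance at relative overhead $\kappa$, it lowers the cost–variance product exactly when

$$\delta>\frac{\kappa}{1+\kappa}.\tag{1}$$

They leave tractable aggregation over larger sets of orders open. Their theorem also does not say whether another use of the same certificates could succeed when (1) fails.

We introduce *chain averaging*, which explores the whole class of certified reorderings at three separate rates. It certifies often, evaluates likelihoods less often, and differentiates rarely. We make three contributions:

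- **We lower the break-even threshold.** Under the statistical assumptions of the PWPO theorem, the likelihood price is discounted by $\chi+\gamma$ and the differentiation price by $\gamma$ (Theorem 1). The gain over PWPO can be arbitrarily large.
- **We show that one likelihood can pay for many swaps.** A Metropolis step built from $t\lesssim1/\chi$ unscored swaps is worth a constant fraction of $t$ scored swaps. This holds for every positive policy on every finite swap graph (Proposition 2).
- **We prove that the new threshold is minimax up to constants.** The lower bound covers biased algorithms with adaptive queries and stopping (Theorem 2).

## 2 RELATED WORK

**Marginalization and cost.** Integrating out distinctions that the environment ignores is an established way to reduce policy-gradient variance (Fujita & Maeda, 2018; Eisenach et al., 2019; Chen et al., 2026). PWPO is the closest work. We use its certificates, its leave-one-out blocks, and its variance identity. The cost–variance criterion is classical (Glynn & Whitt, 1992), as is the two-stage sampling formula in (7) (Cochran, 1977).

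**Thinning and long proposals.** The components of our estimator are known. They are the Metropolis correction (Hastings, 1970), several inexpensive steps per acceptance test (Liu, 2001), and thinning when the integrand is expensive (Geyer, 1991; Owen, 2017). Roberts (1998) and Sun et al. (2022) optimize the number of flips per test in high-dimensional limits of product targets. Those limits concern typical states and can permit longer proposals than our bound does. Nonasymptotic Metropolis bounds are available under isoperimetric, diffusion, or tail conditions (Andrieu et al., 2024; Kim & Rao, 2026; arXiv:2612.42881). Proposition 2 needs neither product structure nor a quantitative spectral gap. Its proof combines comparison by flows (Diaconis & Saloff-Coste, 1993) with a change of path measure.

**Budgeted lower bounds.** Harding et al. (2026) prove minimax bounds for sampling from priced data sources. Paczolay et al. (2026) prove oracle lower bounds for policy optimization. We also use a standard Bayesian reduction, in a model that prices certificates, likelihoods, and scores separately.

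## 3 PRELIMINARY STUDY

**Does a small pairwise gain imply little order noise?** Suppose the policy issues $m$ commuting calls in uniformly random order. It then submits an independent fair sign $y$, which is the reward. Let the score be $yf(i)$, where $i$ is the position of one designated call and $f(i)=\cos(\pi(i-\frac12)/m)$. Exponential tilting of the policy realizes this score. Since $f$ has mean zero, all gradient variance comes from the order.

**One swap removes almost none of it.** The function $f$ is an eigenfunction of the random adjacent swap (Wilson, 2004). Indeed, $f(i-1)+f(i+1)=2\cos(\pi/m)f(i)$, with $f(0)=f(1)$ and $f(m+1)=f(m)$. By (3) below, PWPO removes the fraction

$$\lambda_m=\frac{1-\cos(\pi/m)}{m-1}\sim\frac{\pi^2}{2m^3}.\tag{2}$$

Any fixed overhead therefore violates (1) on long workflows, although all the noise is removable.

## 4 METHOD

**Overview.** A rollout is already an exact sample from the policy conditioned on its workflow class. We start a reversible chain there and average a few widely spaced scores. Stationarity gives unbiasedness. The main work is to bound the gain using only statistics of single swaps.

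### 4.1 Certified workflow classes

**Interaction and certification.** Fix the policy. Each task $x$ has finitely many transcripts $u$, with probabilities $p_u>0$, rewards $R(u)$, and scores $\psi(u)=\nabla_\theta\log p_\theta(u\mid x)$. At boundary $j$, the certificate defines a parameter-independent involution $F_j$. It exchanges calls $j$ and $j+1$ on acceptance and is the identity otherwise. It preserves the reward and the number of calls.

Let $T(u,v)$ be the probability that $F_ju=v$ for a uniform boundary $j$. Set $T(u,u)=1$ if there is no boundary. The matrix $T$ is symmetric, and we call its connected components *classes*.

**Blocks.** A block consists of a random task and $N\ge2$ independent rollouts $\tau_i$. The sequence estimator of the policy gradient $g$ is

$$G_{\rm s}=\frac1N\sum_iA_i\psi(\tau_i),\qquad A_i=R(\tau_i)-\frac1{N-1}\sum_{i'\ne i}R(\tau_{i'}).$$

Write $V_{\rm s}$ for its mean squared error (MSE). Define

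$$W=(R(\tau)-\mathbb E[R\mid x])^2+\frac{\operatorname{Var}(R\mid x)}{N-1},\qquad \langle f,f'\rangle=\frac1N\mathbb E[W\,f(\tau)^\top f'(\tau)].$$

The weight $W$ is constant on classes. As in the PWPO theorem, we assume that differentiation under the task expectation is valid and that $V_{\rm s}$ and $\langle\psi,\psi\rangle$ are finite.

**Single-swap statistics.** PWPO replaces $\psi(u)$ by $\psi(u)-D_j(u)$, where

$$D_j(u)=\frac{p_{F_ju}}{p_u+p_{F_ju}}\bigl(\psi(u)-\psi(F_ju)\bigr).$$

The mean correction is $L\psi$, where

$$Lf(u)=\sum_vT(u,v)\frac{p_v}{p_u+p_v}\bigl(f(u)-f(v)\bigr).$$

This operator is self-adjoint, and $0\preceq L\preceq I$. Symmetrizing Equation (D.12) of Anonymous (2026) expresses the variance removed by PWPO as

$$\Delta=\langle\psi,L\psi\rangle=N^{-1}\mathbb E[W|D_j|^2].\tag{3}$$

Assume $\Delta>0$. With $j,j'$ independent boundaries of the same rollout, set

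$$\delta=\frac{\Delta}{V_{\rm s}},\qquad \gamma=\frac{\langle L\psi,L\psi\rangle}{\langle\psi,L\psi\rangle}=\frac{\mathbb E[W D_j^\top D_{j'}]}{\mathbb E[W|D_j|^2]},\qquad \rho=\frac\delta\gamma.$$

Small $\gamma$ means that different swaps correct different parts of the noise. We always have $0<\delta\le\gamma\le1$ (Appendix A.1).

Finally, put $\eta(u,v)=(p_u-p_v)/(p_u+p_v)$ and define the *imbalance* $\chi$ by

$$h(u)=\sum_vT(u,v)\eta(u,v),\qquad b(u)=\sum_vT(u,v)\eta(u,v)^2,\qquad \chi=\sup_{x,u}\max\{h(u),b(u)\}.$$

Every instance has $\chi\in[0,1]$. Positive and negative likelihood changes may cancel in $h$.

**Prices.** A sequence block costs $c_{\rm s}$. In units of $c_{\rm s}/N$, a certificate costs $\kappa_1$ and an additional likelihood costs $\kappa_2$. Differentiating an evaluated likelihood costs a further $\kappa_3$. Thus PWPO has $\kappa=\kappa_1+\kappa_2+\kappa_3$ when every swap is accepted. Rejected swaps incur only $\kappa_1$.

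### 4.2 Averaging along a certified chain

Choose $t,\ell>0$ and an integer $k\ge1$. Independently for each rollout:

1. Start at $X_0=\tau_i$ and run a rate-one Poisson clock on $[0,\ell]$.
2. At each ring, apply a Poisson$(t)$ number of maps $F_j$, with independent uniform boundaries, to the current transcript $u$. Call the result $v$.
3. Evaluate $p_v$ and move to $v$ with probability $\min\{1,p_v/p_u\}$.
4. At the end, return $S_i=\frac1{k+1}\sum_{r=0}^k\psi(X_{r\ell/k})$.

The block estimator is $G_{\rm c}=N^{-1}\sum_iA_iS_i$, with MSE $V_{\rm c}$. Its expected cost is at most

$$c_{\rm s}(1+\ell t\kappa_1+\ell\kappa_2+k\kappa_3).\tag{4}$$

The proposal kernel is the symmetric matrix $K=e^{t(T-I)}$. The chain has generator $-H$, where

$$Hf(u)=\sum_vK(u,v)\min\{1,p_v/p_u\}\bigl(f(u)-f(v)\bigr).$$

The *single-swap variant* uses $K=T$, and its cost is bounded by (4) with $t=1$.

### 4.3 Stationarity and variance reduction

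**Proposition 1 (Mean and variance).** *For either proposal and every choice of parameters, $G_{\rm c}$ is unbiased and*

$$V_{\rm s}-V_{\rm c}=\frac1{(k+1)^2}\sum_{r,r'=0}^k\bigl\langle\psi,(I-e^{-|r-r'|\ell H/k})\psi\bigr\rangle\ge0.\tag{5}$$

Poor tuning can therefore waste computation, but it cannot add bias or variance.

**Proposition 2 (One likelihood for many swaps).** *Let $K=e^{t(T-I)}$ with $t>0$. On the mean-zero functions of any class, in $L^2(p)$,*

$$H^{-1}\preceq e^{2\chi t}\left(\frac4tL^{-1}+18I\right).\tag{6}$$

Appendices A.1 and A.2 prove these propositions.

### 4.4 Minimax efficiency under a budget

For an unbiased estimator with block cost $c$ and MSE $V$, averaging $\lfloor\mathcal B/c\rfloor$ blocks gives MSE $V/\lfloor\mathcal B/c\rfloor$. A smaller coefficient $Q=cV$ thus gives smaller MSE at all sufficiently large expected budgets $\mathcal B$. Both of our bounds use the function

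$$\Phi_\rho(\kappa)=\inf_{j\in\{0,1,2,\dots\}}(1+\kappa j)\Bigl(1-\rho+\frac{\rho}{j+1}\Bigr)\tag{7}$$

and the *effective overhead*

$$\kappa_\star=\kappa_1+(\chi+\gamma)\kappa_2+\gamma\kappa_3.$$

**Theorem 1 (When chain averaging saves computation).** *For $n>0$ and $k\ge1$, take $t=1/(2(\chi+\gamma))$ and $\ell=n/t$. Then*

$$\frac{Q_{\rm c}}{Q_{\rm s}}\le\bigl(1+n\kappa_1+2n(\chi+\gamma)\kappa_2+k\kappa_3\bigr)\left(1-\rho\,\frac{k}{k+1}\,\frac{n\gamma}{n\gamma+43}\right).\tag{8}$$

*Optimizing over $n$ and $k$, with the sequence estimator also allowed, gives*

$$\inf\frac{Q_{\rm c}}{Q_{\rm s}}\le\Phi_\rho\!\left(\frac{100\,\kappa_\star}{\gamma}\right).\tag{9}$$

*In particular, chain averaging saves computation whenever $\delta\ge200\kappa_\star$. The single-swap variant saves computation whenever $\delta\ge4(\kappa_1+\kappa_2+\gamma\kappa_3)$.*

*Proof sketch.* We bound (5) below by a resolvent of $H$, which Proposition 2 converts into a resolvent of $L$. Jensen's inequality reduces this to $\Delta$ and $\gamma$. Appendix A.3 gives the complete proof. □

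For the converse, a *certified-query algorithm* may take the following actions in any adaptive order, at the prices above:

- Buy a fresh block, with its transcripts, rewards, likelihoods, and scores.
- Obtain $F_ju$ for a transcript $u$ that it holds.
- Obtain $p_u$ for a transcript that it holds.
- Obtain $\psi(u)$ after obtaining $p_u$.

It sees the tasks and the policy only through these queries. It may randomize, stop adaptively, and output any estimate $\widehat g$. Its expected cost must be at most $\mathcal B$ on every instance.

**Theorem 2 (Matching lower bound).** *Fix $N\ge2$, the prices, $0<\delta<\gamma\le\frac12$, $\chi\in[0,1]$, and $\zeta>0$. Put $\rho=\delta/\gamma$ and*

$$\kappa_-=\frac{\kappa_1+(\chi+\gamma)\kappa_2}{8\gamma}+\kappa_3\ \ge\ \frac{\kappa_\star}{8\gamma}.$$

*There is a family of instances, each with imbalance at most $\chi$ and single-swap statistics within $\zeta$ of $(\delta,\gamma)$, on which every sequence of certified-query algorithms satisfies*

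$$\liminf_{\mathcal B\to\infty}\ \sup_{\rm family}\ \frac{\mathcal B\,\mathbb E|\widehat g-g|^2}{Q_{\rm s}}\ \ge\ \Bigl(1-\frac1N\Bigr)\Phi_\rho(\kappa_-)-\zeta.\tag{10}$$

*If $\delta\le\kappa_\star/8$, then $\Phi_\rho(\kappa_-)=1$.*

The factor $1-1/N$ is unrelated to reordering. On this family it is attained, to within $\zeta$, by giving the sequence estimator the exact mean reward as its baseline.

*Proof sketch.* A random checksum hides which orders are informative, so each informative order requires a search with certificates or likelihoods. Gaussian scores make its information content explicit. Appendix A.4 gives the complete proof. □

## 5 CONSEQUENCES

### 5.1 RQ1: How much can be gained over PWPO?

The instance of Section 3 has $\chi=0$ and $\delta=\gamma=\lambda_m$. PWPO requires all three prices to be $O(m^{-3})$. Theorem 1 requires this only of $\kappa_1$, and tolerates constant $\kappa_2$ and $\kappa_3$.

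For example, take $\kappa_1=\varepsilon\lambda_m$ and $\kappa_2=\kappa_3=\varepsilon$. The coefficient ratio of PWPO is at least $(1+2\varepsilon)(1-\lambda_m)$, which exceeds one for large $m$. By (9), the optimized ratio of chain averaging is at most $\Phi_1(300\varepsilon)\le300\varepsilon$ for every $m$.

**Takeaway 1.** Reordering can yield an arbitrarily large speedup on instances where PWPO is less efficient than the sequence estimator.

### 5.2 RQ2: When are the constants sharp?

Suppose only differentiation is charged, so $\kappa_1=\kappa_2=0$. Letting $n\to\infty$ in (8) gives the upper bound $\Phi_\rho(\kappa_3)$. Theorem 2 has $\kappa_-=\kappa_3$, so the two bounds agree apart from the baseline factor. By (A.6), the resulting threshold is

$$\delta>2\gamma\,\frac{\kappa_3}{1+\kappa_3}.$$

**Takeaway 2.** In this regime, for $\gamma\le\frac12$, the minimax threshold is exactly $2\gamma$ times the threshold (1) at full swap acceptance.

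## 6 CONCLUSION

The worst-case break-even point for certified reordering has order $\kappa_1+(\chi+\gamma)\kappa_2+\gamma\kappa_3$. An unbiased estimator attains it without enumerating workflow classes.

The general constants are not optimized, and PWPO can remain preferable when $\gamma$ is large or few swaps are accepted. The imbalance $\chi$ is a supremum, so rare transcripts can remove the guaranteed likelihood discount. They cannot remove the differentiation discount. The lower bound is a worst-case statement, and its certificate term uses a history-dependent admissibility rule. Like the PWPO theorem, our results concern a fixed on-policy checkpoint. We report no training experiments.

## REFERENCES

Anonymous. Pairwise workflow policy optimization for tool-using language agents. Submission to ICLR 2027, 2026.

*A direct approach to transferring Poincaré inequalities from diffusions to Markov chains.* arXiv:2612.42881.

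C. Andrieu, A. Lee, S. Power, and A. Q. Wang. Explicit convergence bounds for Metropolis Markov chains: Isoperimetry, spectral gaps and profiles. *Annals of Applied Probability*, 2024.

Z. Chen, Y. Zhang, J. Wei, J. Yin, and D. Zhang. RLiD: Reinforcement learning in the decision plane for language agents and LLMs. arXiv:2611.02455, 2026.

W. G. Cochran. *Sampling Techniques*. Wiley, third edition, 1977.

P. Diaconis and L. Saloff-Coste. Comparison theorems for reversible Markov chains. *Annals of Applied Probability*, 1993.

C. Eisenach, H. Yang, J. Liu, and H. Liu. Marginal policy gradients: A unified family of estimators for bounded action spaces with applications. *ICLR*, 2019.

Y. Fujita and S. Maeda. Clipped action policy gradient. *ICML*, 2018.

C. J. Geyer. Markov chain Monte Carlo maximum likelihood. *23rd Symposium on the Interface*, 1991.

P. W. Glynn and W. Whitt. The asymptotic efficiency of simulation estimators. *Operations Research*, 1992.

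M. O. Harding, V. Singh, and K. Kandasamy. Learning from biased and costly data sources: Minimax-optimal data collection under a budget. arXiv:2602.17894, 2026.

W. K. Hastings. Monte Carlo sampling methods using Markov chains and their applications. *Biometrika*, 1970.

M. Kim and V. Rao. Spectral gap inheritance for Metropolis-Hastings with reversible proposals. arXiv:2611.02381, 2026.

J. S. Liu. *Monte Carlo Strategies in Scientific Computing*. Springer, 2001.

A. B. Owen. Statistically efficient thinning of a Markov chain sampler. *Journal of Computational and Graphical Statistics*, 2017.

G. Paczolay, M. Papini, A. M. Metelli, I. Harmati, and M. Restelli. Sample complexity of variance-reduced policy gradient: Weaker assumptions and lower bounds. arXiv:2610.03165, 2026.

G. O. Roberts. Optimal Metropolis algorithms for product measures on the vertices of a hypercube. *Stochastics and Stochastic Reports*, 1998.

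H. Sun, H. Dai, and D. Schuurmans. Optimal scaling for locally balanced proposals in discrete spaces. *NeurIPS*, 2022.

D. B. Wilson. Mixing times of lozenge tiling and card shuffling Markov chains. *Annals of Applied Probability*, 2004.

## A PROOFS

### A.1 Mean and variance

*Proof of Proposition 1.* Given the task, each leave-one-out baseline is independent of its own rollout, and scores have mean zero. Hence $G_{\rm s}$ is unbiased.

Condition on $x$ and on the classes $C_1,\dots,C_N$ of the rollouts. The advantages are then fixed, and the rollouts are independent with laws $p(\cdot\mid C_i)$. Since $K(u,v)\min\{p_u,p_v\}$ is symmetric, each chain is reversible and stationary. So $S_i$ and $\psi(\tau_i)$ have the same conditional mean, and $G_{\rm c}$ is unbiased.

We have $\mathbb E[A_i^2\mid x,C_i]=W$. The law of total variance therefore gives

$$V_{\rm s}-V_{\rm c}=N^{-1}\mathbb E\bigl[W(|\psi(\tau_1)|^2-|S_1|^2)\bigr].$$

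Expanding $|S_1|^2$ and using stationarity yields (5). Each summand is nonnegative because $H\succeq0$. □

Let $\psi^\circ$ be $\psi$ minus its class mean. The same conditioning gives $V_{\rm s}\ge\langle\psi^\circ,\psi^\circ\rangle$. By Cauchy–Schwarz,

$$\Delta^2=\langle\psi^\circ,L\psi\rangle^2\le V_{\rm s}\gamma\Delta,$$

so $\delta\le\gamma$. Also $\gamma\le1$, because $L^2\preceq L$.

### A.2 Comparing long proposals with single swaps

*Proof of Proposition 2.* Fix a class with at least two members. Write $(f,f')=\sum_up_uf_uf'_u$, with norm $\|\cdot\|$. By connectedness, $L$ and $H$ are positive definite on mean-zero functions, and all entries of $K$ are positive.

Put $\Lambda=2L$, $P_s=e^{-s\Lambda}$, and $a=1-\eta$. Then

$$p_ua(u,v)=p_va(v,u),\qquad a(u,v)+a(v,u)=2,\qquad a(u,v)a(v,u)=1-\eta(u,v)^2.\tag{A.1}$$

**Change of path measure.** Let $U_s$ take $T$-steps at the rings of a rate-one Poisson clock. Define

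$$Z_s=\exp\Bigl(\int_0^sh(U_r)\,dr\Bigr)\prod_{\text{rings }r\le s}a(U_{r-},U_r).$$

For $i=1,2$, the semigroup $F\mapsto\mathbb E_u[Z_s^iF(U_s)]$ has generator

$$F\mapsto\sum_vT(u,v)a(u,v)^iF_v-F_u+i\,h(u)F_u.$$

For $i=1$ this is $-\Lambda$. For $i=2$, since $\sum_vT(u,v)a(u,v)^2=1-2h(u)+b(u)$, it is

$$\mathcal GF(u)=\sum_vT(u,v)a(u,v)^2(F_v-F_u)+b(u)F_u.$$

Let $\mathsf R_s=e^{s\mathcal G}$, which has nonnegative entries. Cauchy–Schwarz on the event $\{U_t=v\}$ gives

$$P_t(u,v)^2\le K(u,v)\mathsf R_t(u,v).\tag{A.2}$$

We have $\mathcal G\mathbf 1=b\le\chi$. By (A.1), $\sum_up_u\mathcal G(u,v)=p_v(2h(v)-b(v))\le2\chi p_v$. Grönwall's inequality then gives, entrywise,

$$\mathsf R_s\mathbf 1\le e^{\chi s},\qquad p\,\mathsf R_s\le e^{2\chi s}p.$$

**Two energy bounds.** Set $\mathcal E_s(f)=\sum_{u,v}p_u\mathsf R_s(u,v)(f_v-f_u)^2$. Its square root is a seminorm. The preceding inequalities imply

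$$\sqrt{\mathcal E_t(f)}\le2e^{\chi t}\|f\|.\tag{A.3}$$

We also claim that

$$\sqrt{\mathcal E_t(f)}\le e^{\chi t}\Bigl(2\sqrt{t(f,\Lambda f)}+t\|\Lambda f\|\Bigr).\tag{A.4}$$

Fix $u$ and $w$, and write $d=f_w-f_u$ and $e_v=f_v-f_w$. Using $a^2=a-a\eta$,

$$\begin{aligned}\mathcal G[(f-f_u)^2](w)&=\sum_vT(w,v)\bigl(a(w,v)e_v-\eta(w,v)d\bigr)^2-2d\,\Lambda f(w)\\&\le2\Gamma(w)+2\chi d^2+2|d|\,|\Lambda f(w)|,\end{aligned}$$

where $\Gamma(w)=\sum_vT(w,v)a(w,v)^2e_v^2$. Symmetrizing with (A.1) shows that $\sum_wp_w\Gamma(w)=2(f,\Lambda f)$.

Now sum against $p_u\mathsf R_s(u,w)$ and apply Cauchy–Schwarz to the last term. The function $z(s)=e^{-2\chi s}\mathcal E_s(f)$ satisfies $z(0)=0$ and

$$z'\le C+2\|\Lambda f\|\sqrt z,\qquad C=4(f,\Lambda f).$$

If $C=0$, then $f$ is constant and (A.4) is trivial. Otherwise let $\bar z(s)=Cs+2\|\Lambda f\|\int_0^s\sqrt z$. Then $\bar z\ge\max\{z,Cs\}$, so

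$$(\sqrt{\bar z})'\le\tfrac12\sqrt{C/s}+\|\Lambda f\|.$$

Integrating over $[0,t]$ proves (A.4).

**Comparison by a flow.** Let $f$ have mean zero. Put $\varphi=H^{-1}f$ and $\xi=(I-P_t)^{-1}f$. The measure $\nu(u,v)=p_uP_t(u,v)$ is symmetric, so (A.2) gives

$$\frac{\nu(u,v)^2}{K(u,v)\min\{p_u,p_v\}}\le p_u\mathsf R_t(u,v)+p_v\mathsf R_t(v,u).$$

Cauchy–Schwarz with weights $K(u,v)\min\{p_u,p_v\}$ yields

$$(\varphi,f)=\frac12\sum_{u,v}\nu(u,v)(\varphi_u-\varphi_v)(\xi_u-\xi_v)\le\sqrt{(\varphi,H\varphi)\,\mathcal E_t(\xi)}.$$

Since $(\varphi,H\varphi)=(\varphi,f)$, we obtain $(f,H^{-1}f)\le\mathcal E_t(\xi)$.

For $s>0$, we have $0\le(1-e^{-s})^{-1}-s^{-1}\le1$. Hence $\xi=(t\Lambda)^{-1}f+\xi'$ with $\|\xi'\|\le\|f\|$. Applying (A.4) to the first part and (A.3) to the second gives

$$\sqrt{\mathcal E_t(\xi)}\le e^{\chi t}\Bigl(2\sqrt{(f,(t\Lambda)^{-1}f)}+3\|f\|\Bigr).$$

The square of the right side is at most $e^{2\chi t}\bigl(8(f,(t\Lambda)^{-1}f)+18\|f\|^2\bigr)$. Substituting $\Lambda=2L$ proves (6). □

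### A.3 The upper bound

**Lemma 1 (From operator comparison to variance).** *Suppose $H^{-1}\preceq\alpha L^{-1}+\beta I$ on the mean-zero functions of every class, with $\alpha>0$ and $\beta\ge0$. Then*

$$\frac{V_{\rm s}-V_{\rm c}}{V_{\rm s}}\ge\rho\,\frac{k}{k+1}\,\frac{\ell}{\ell+C(\beta+\alpha/\gamma)}\tag{A.5}$$

*with $C=3$. If $k=1$, the bound holds with $C=1$.*

*Proof.* Let $\Theta=|r-r'|/k$ for a uniform pair of distinct indices in $\{0,\dots,k\}$. For $1\le i\le k$,

$$\Pr(\Theta\ge i/k)=\frac{(k+1-i)(k+2-i)}{k(k+1)}\ge\Bigl(1-\frac{i-1}k\Bigr)^2.$$

So $\Theta$ stochastically dominates the law with density $2(1-r)$ on $[0,1]$. For $s>0$, this gives

$$\mathbb Ee^{-s\Theta}\le\frac{2(s-1+e^{-s})}{s^2}\le\frac3{3+s}.$$

The last inequality says that $s^2-4s+6-(6+2s)e^{-s}\ge0$. This expression and its derivative vanish at zero, and its second derivative is $2-2(1+s)e^{-s}\ge0$. For $k=1$, we use $e^{-s}\le1/(1+s)$ instead.

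Apply these scalar bounds in (5). Inversion reverses the positive definite order, so, class by class and coordinate by coordinate,

$$\begin{aligned}V_{\rm s}-V_{\rm c}&\ge\frac k{k+1}\Bigl\langle\psi^\circ,\bigl(I+\tfrac C\ell H^{-1}\bigr)^{-1}\psi^\circ\Bigr\rangle\\&\ge\frac k{k+1}\int\frac{\ell\lambda}{(\ell+C\beta)\lambda+C\alpha}\,\sigma(d\lambda).\end{aligned}$$

Here $\sigma$ is the spectral measure of $\psi^\circ$ for $L$. The probability measure $\lambda\,\sigma(d\lambda)/\Delta$ has mean $\gamma$. By Jensen's inequality, the integral is at least $\Delta\ell/((\ell+C\beta)\gamma+C\alpha)$. Dividing by $V_{\rm s}$ proves (A.5). □

We also need the following fact, valid for $0<\rho\le1$:

$$\Phi_\rho(\kappa)<1\iff\rho>\frac{2\kappa}{1+\kappa}.\tag{A.6}$$

Indeed, term $j\ge1$ of (7) is below one exactly when $\rho>\kappa(j+1)/(1+\kappa j)$. For $\kappa\le1$ this bound is smallest at $j=1$. For $\kappa>1$ it always exceeds one.

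*Complete proof of Theorem 1.* **The explicit bound.** Proposition 2 permits $\alpha=4e^{2\chi t}/t$ and $\beta=18e^{2\chi t}$. Put $s=2\chi t$, so that $2\gamma t=1-s$. The last factor in (A.5) becomes

$$\frac{n\gamma}{n\gamma+e^s(39-27s)}.$$

We have $e^s(39-27s)\le27e^{4/9}<43$. Combining this with (4) proves (8).

**Optimization.** For an integer $j\ge1$, take $k=14j$ and $n=50j/\gamma$. The cost factor in (8) is at most $1+100j\kappa_\star/\gamma$. Moreover,

$$\Bigl(1+\frac1{14j}\Bigr)\Bigl(1+\frac{43}{50j}\Bigr)\le1+\frac1j,$$

so the variance factor is at most $1-\rho j/(j+1)$. The sequence estimator supplies the term $j=0$. This proves (9), and (A.6) gives the condition $\delta\ge200\kappa_\star$.

**Single swaps.** If $K=T$, then $H\succeq L$, because $\min\{p_u,p_v\}\ge p_up_v/(p_u+p_v)$. Apply Lemma 1 with $\alpha=1$, $\beta=0$, $k=1$, and $\ell=1/\gamma$. The variance factor is at most $1-\rho/4$. Under the stated condition, the cost factor is at most $1+\rho/4$. Their product is below one. □

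### A.4 The lower bound

*Complete proof of Theorem 2.* Choose cost units so that $c_{\rm s}=N$.

**The instances.** Fix an integer $q\ge1$ with $2\gamma q\le1$, large integers $m$ and $M$, and $r=\lfloor2\gamma q(m-1)\rfloor$. Every transcript has $m$ calls. The first $r+1$ are distinct commuting calls, issued in some order $z$. The remaining calls are fixed, and their boundaries are never certified. The submission contains a label $a\in[M]$, a checksum $c\in[q]$, and a sign $y$, which is the reward.

The instance is indexed by $\mu\in\mathbb R$. Each task consists of independent hidden variables

$$\beta_a\sim\mathcal N(\mu,1-\rho),\qquad\xi_{a,z}\sim\mathcal N(0,\rho),\qquad c_{a,z}\sim\operatorname{Unif}[q].$$

The policy draws $a,z,y$ independently and uniformly. With probability $1-\varepsilon$ it submits the *correct* checksum $c=c_{a,z}$. Otherwise it submits a uniform incorrect one. The scalar score is

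$$\psi=y(\beta_a+\xi_{a,z})\mathbf 1\{c=c_{a,z}\}.$$

It has mean zero for every task, so $p_\theta\propto p\,e^{\theta\psi}$ realizes it at $\theta=0$. The gradient is $g=(1-\varepsilon)\mu$. We use two variants.

- *Certificate search.* Take $q=q_1=\lfloor1/(2\gamma)\rfloor$ and $\varepsilon=0$. Only correct checksums are admissible. A swap at $j\le r$, from $z$ to $z'$, is accepted exactly when $c_{a,z'}=c_{a,z}$. All transcripts are equally likely, so the imbalance is zero.
- *Likelihood search*, used only if $\chi\ge4\gamma$. Take $q=q_2=\lfloor\chi/(2\gamma)\rfloor\ge2$ and a small $\varepsilon>0$. All checksums are admissible, and every swap at $j\le r$ is accepted. The imbalance is at most $r/(m-1)\le\chi$.

**Their statistics.** Let $m,M\to\infty$ and $\varepsilon,\mu\to0$. Here $W=N/(N-1)$. A block repeats a label with probability at most $N^2/M$. Otherwise its variables $\beta_a+\xi_{a,z}$ are independent $\mathcal N(\mu,1)$ and independent of the signs. Thus $V_{\rm s}\to1/(N-1)$. With the exact baseline zero, the block variance tends to $1/N$.

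Let $z_j$ be the order after swapping at $j$. A rollout is incorrect with probability $\varepsilon$, and a correct rollout gives weight at most $\varepsilon$ to an incorrect neighbor. Hence, up to an $L^2$ error $O(\sqrt\varepsilon)$ that is uniform in $m$ and $M$,

$$D_j=\tfrac12y(\xi_{a,z}-\xi_{a,z_j})\mathbf 1\{j\le r,\ c_{a,z_j}=c_{a,z}\}.$$

Since $r/(m-1)\to2\gamma q$ and $\Pr(j=j')\to0$,

$$\mathbb ED_j^2\to\frac{2\gamma q}{q}\cdot\frac\rho2=\delta,\qquad\mathbb ED_jD_{j'}\to\frac{(2\gamma q)^2}{q^2}\cdot\frac\rho4=\gamma\delta.$$

The single-swap statistics therefore converge to $(\delta,\gamma)$. Our family is $\{|\mu|\le\mu_0\}$, with $m,M$ sufficiently large and $\varepsilon,\mu_0$ sufficiently small.

**Information.** Give $\mu$ the prior $\mathcal N(0,\mathcal B^{-1/2})$. For each purchased block and label, let $n$ count the distinct values $\beta_a+\xi_{a,z}$ that the algorithm observes.

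Condition on the algorithm's randomness, all checksums, and the sampled rollouts. These are independent of the Gaussian variables. Every query and stopping decision is then a function of earlier observations. So the likelihood of $\mu$ is that of the observed Gaussian coordinates, and the posterior precision is

$$\sqrt{\mathcal B}+\sum\mathcal I(n),\qquad\mathcal I(n)=\frac1{1-\rho+\rho/n},\qquad\mathcal I(0)=0.$$

By Jensen's inequality, the Bayes risk for $g$ is at least

$$\frac{(1-\varepsilon)^2}{\sqrt{\mathcal B}+\mathbb E\sum\mathcal I(n)}.\tag{A.7}$$

**The price of information.** Consider a rollout $(a,z,c,y)$ in a block with distinct labels. A *probe* is the first query that tests whether $c_{a,z'}=c$ for a given $z'\ne z$. It is a certificate in the first variant and a likelihood query in the second.

Before the probe, $c_{a,z'}$ is independent of everything observed. Each probe therefore succeeds with conditional probability $1/q$. Summing over queries, the expected number of probes is $q$ times the expected number of successes.

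Each additional Gaussian observation requires its own successful probe, its likelihood, and its score. Let $k$ count these observations for a rollout. Summing over rollouts in blocks with distinct labels,

$$\mathbb E\sum(1+\widehat\kappa k)\le\mathcal B,\qquad\widehat\kappa=\begin{cases}q_1\kappa_1+\kappa_2+\kappa_3&\text{for certificate search},\\q_2\kappa_2+\kappa_3&\text{for likelihood search}.\end{cases}$$

For each such rollout, (7) gives $\mathcal I(n)\le\mathcal I(1+k)\le(1+\widehat\kappa k)/\Phi_\rho(\widehat\kappa)$.

A block with a repeated label contributes at most $N/(1-\rho)$ to the information. The expected number of such blocks is at most $(\mathcal B/N)(N^2/M)$. Therefore

$$\mathbb E\sum\mathcal I(n)\le\mathcal B\left(\frac1{\Phi_\rho(\widehat\kappa)}+\frac{N^2}{M(1-\rho)}\right).\tag{A.8}$$

**Restriction to the family.** Clip $\widehat g$ to $[-\mu_0,\mu_0]$. This does not increase its error on the family. Parameters outside the family then contribute at most $4\mathbb E[\mu^2;|\mu|>\mu_0]=o(1/\mathcal B)$ to the Bayes risk. By (A.7) and (A.8),

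$$\liminf_{\mathcal B\to\infty}\ \sup_{|\mu|\le\mu_0}\mathcal B\,\mathbb E|\widehat g-g|^2\ge(1-\varepsilon)^2\left(\frac1{\Phi_\rho(\widehat\kappa)}+\frac{N^2}{M(1-\rho)}\right)^{-1}.$$

Since $Q_{\rm s}=NV_{\rm s}\to N/(N-1)$, this proves (10) with $\widehat\kappa$ in place of $\kappa_-$.

**Choice of variant.** We have $q_1\ge1/(4\gamma)$. If $\chi<4\gamma$, certificate search already has $\widehat\kappa\ge\kappa_-$. If $\chi\ge4\gamma$, then $q_2+1\ge\chi/(2\gamma)$, and the mean of the two values of $\widehat\kappa$ is at least

$$\frac{\kappa_1}{8\gamma}+\frac{\chi\kappa_2}{4\gamma}+\kappa_3\ge\kappa_-.$$

Choose the variant with the larger value. Since $\Phi_\rho$ is nondecreasing, (10) follows.

Finally, $\delta\le\kappa_\star/8$ implies $\rho\le\min\{1,\kappa_-\}\le2\kappa_-/(1+\kappa_-)$. Then $\Phi_\rho(\kappa_-)=1$ by (A.6). □
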